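# The Spectrum of a Cluster: How Donor Selection Creates and Erases Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

ClusterSC takes two singular value decompositions of the same data, one to cluster the donors and one to denoise the chosen cluster. We determine what the second one sees. For a rank-$r$ signal in Gaussian noise, any rule that selects donors from the top $d$ principal components leaves at most $d+r$ singular values above the noise level. This holds in finite samples, and the count is sharp. In the proportional limit, we locate these singular values and their vectors through an explicit $(d+r)\times(d+r)$ equation, and we obtain the exact prediction error of ClusterSC. It follows that $k$-means can create a factor from pure noise, erase a factor shared by all donors, or raise the approximate rank.

## 1 Introduction

Robust synthetic control (SC; Amjad et al., 2018) denoises a donor matrix $X$ by hard singular value thresholding (HSVT) and then regresses the target on the result. ClusterSC (Rho et al., 2025) first runs $k$-means on the principal component scores of $X$, and applies robust SC to one cluster $A$.

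Rho et al. explain the benefit through the singular values of $A$, treating $A$ as a signal of no larger rank plus fresh Gaussian noise. However, the rows of $A$ were chosen by the singular vectors of $X$, which depend on that noise. This matters whenever the clusters are not recovered exactly. *What is the spectrum of a cluster that was chosen by the spectrum?*

We make two contributions. First, we answer this question for every selection rule based on the leading components. Theorem 5.2 gives a finite-sample bound, and Theorem 5.6 gives the exact limits. Second, we turn these limits into the exact error of ClusterSC (Theorem 5.8), where Rho et al. compared upper bounds. For $k$-means we find three effects.

- **Phantom factors.** In pure noise, 3-means on the first component creates a separated singular value in both outer clusters, at every aspect ratio.
- **Erased factors.** When all donors share one signal, 2-means can return a half in which HSVT finds none of it, although a random half recovers 96%.
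- **Rank doubling.** A rank-one signal can produce two separated singular values in a cluster, of which only the second is real.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the selection rules. Section 5 contains the main results, and Section 6 evaluates them for $k$-means.

## 2 Spectra of Selected Data

We write $\sigma_i(\cdot)$ for singular values, $\|\cdot\|$ for the spectral or Euclidean norm, and $X_S$ for the rows of $X$ in $S$. Superscripts $-$ and $+$ denote the first $T_0$ and the last $T-T_0$ time points. Limits of random quantities are in probability. An *outlier* is a singular value that stays separated above the Marchenko–Pastur edge.

**Selection along a fixed direction.** Without selection, outliers follow the transition of Baik et al. (2005); see Paul (2007) and Benaych-Georges and Nadakuditi (2012). Outliers are also understood when rows are weighted through a projection fixed in advance (Lu and Li, 2020; Mondelli and Montanari, 2019; Péché, 2026). The weighted rows are then still independent. Ours are not, and the threshold changes (Corollary 6.2).

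**Data-dependent selection.** Liu et al. (2026) bound the extreme singular values of arbitrary subsets of Gaussian rows. These worst-case bounds do not locate or count the outliers of a particular rule. Montanari and Wang (2026) study Hessian outliers with weights produced by gradient descent on the same data. Chen and Witten (2023) account for $k$-means selection when testing cluster means. To our knowledge, the spectrum after selection on a matrix's own principal components has not been determined.

**Conditioning on singular vectors.** The closest technique is that of Montanari and Venkataramanan (2021). They show that, given its *outlier* eigenpairs, a spiked Gaussian matrix is approximately those eigenpairs plus a projected fresh copy. We adopt this idea, but we also need it for components at the noise edge, which have no limiting gap. Lemmas 5.3 and 5.4 provide such a version in spectral norm.

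Our other tools have precedents as well. Conditional singular value densities appear in Choi et al. (2017). Identity (6) is the divergence formula of Candès et al. (2013) combined with Stein's lemma. Lemma 5.3 uses the semigroup form of Stein's method.

## 3 Problem Setup

### 3.1 Model

Let $X=M+E\in\mathbb R^{n\times T}$, where $M$ is deterministic of rank $r\ge0$ and $E$ has i.i.d. $\mathcal N(0,1)$ entries. Other noise levels follow by scaling. Fix $1\le d<\min(n,T)$, abbreviate $\sigma_i=\sigma_i(X)$, and let
$$\hat M=\mathrm{HSVT}(X;d)=\sum_{j\le d}\sigma_ju_j\hat v_j^\top=U\Sigma\hat V^\top .$$
The residual, and the signal left in it, are
$$R=X-\hat M,\qquad N=(I-UU^\top)M(I-\hat V\hat V^\top).$$

The finite-sample results need nothing more. The limit results use the following assumption.

**Assumption P.** The integers $d\ge r$ are fixed and $T/n\to\gamma\in(0,\infty)$. The signal is $M=\sqrt n\sum_{j\le r}\sqrt{\ell_{j,n}}\,\xi_jv_j^\top$, where $\Xi=[\xi_j]$ and $V=[v_j]$ have orthonormal columns and $\ell_{j,n}\to\ell_j$ with $\infty>\ell_1>\dots>\ell_r>0$.

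Tall donor pools correspond to small $\gamma$. We choose signs so that $\langle u_j,\xi_j\rangle\ge0$ for $j\le r$, and at random for $j>r$.

### 3.2 Spectrum of the Full Donor Pool

Let $\omega_\beta(t)=(1+t)(1+\beta/t)$. Put $\ell_j=0$ for $j>r$ and $\bar\ell_j=\max(\ell_j,\sqrt\gamma)$, and define
$$\lambda_j=\omega_\gamma(\bar\ell_j),\qquad c_j=\sqrt{\frac{\bar\ell_j-\gamma/\bar\ell_j}{\bar\ell_j+1}},\qquad \tilde c_j=\sqrt{\frac{\bar\ell_j-\gamma/\bar\ell_j}{\bar\ell_j+\gamma}}.$$
By Theorem A.2, these are the limits of $\sigma_j^2/n$, $\langle u_j,\xi_j\rangle$ and $\langle\hat v_j,v_j\rangle$, and all cross overlaps vanish.

Let $p=d+r$. Apply Gram–Schmidt to $[U,\Xi]$ and to $[\hat V,V]$ to obtain $F\in\mathbb R^{n\times p}$ and $\tilde F\in\mathbb R^{T\times p}$. Since
$$\ell_j(1-c_j^2)(1-\tilde c_j^2)=\min(\ell_j,\gamma/\ell_j)=:\ell_j',$$
we have
$$\big\|n^{-1/2}(\hat M+N)-FD^{1/2}\tilde F^\top\big\|\to0,\qquad D=\mathrm{diag}(\lambda_1,\dots,\lambda_d,\ell_1',\dots,\ell_r').\tag{1}$$
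Thus each factor leaves a remainder of strength $\ell_j'\le\sqrt\gamma$. This is too weak to produce an outlier in the full pool, but selection can amplify it.

## 4 Spectral Donor Selection

Let $\mathcal F$ be the $\sigma$-field generated by $\hat M$ and any independent randomness.

**Definition 4.1 (Spectral rule).** A spectral rule is an $\mathcal F$-measurable set $S\subseteq[n]$. We write $A=X_S$ and $n_A=|S|$, and denote the right singular vectors of $A$ by $a_1,a_2,\dots$. Under Assumption P, the rule has *profile* $(\alpha,\Gamma)$ if
$$n_A/n\to\alpha\in(0,1),\qquad (n/n_A)\,F_S^\top F_S\to\Gamma .$$

A uniformly random subset has $\Gamma=I$. Section 6 computes profiles for $k$-means. In this notation, ClusterSC is the following procedure with $d=q=r$.

1. Run $k$-means on the *scores*, which are the rows of $U\Sigma$.
2. Assign the target $x_0$ to the center nearest to $\tilde u=(\hat V^-)^\top x_0^-$, and let $A$ be that cluster.
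3. Regress $x_0^-$ on the pre-intervention part of $\mathrm{HSVT}(A;q)$ and extrapolate. With $V_A=[a_1,\dots,a_q]$ and $V_A^-$ of full column rank, the prediction is $\hat m_0^+=V_A^+(V_A^-)^\dagger x_0^-$.

## 5 Theoretical Guarantees

We first find the conditional law of the residual (Section 5.1) and replace it by a Gaussian one (Section 5.2). We then derive the outliers of $A$ (Section 5.3) and the prediction error (Section 5.4). Results from prior work are stated in Appendix A, and two longer proofs are in Appendix B.

### 5.1 A Finite-Sample Bound for Every Spectral Rule

Let $\mathcal R=\{Y:U^\top Y=0,\ Y\hat V=0\}$, a copy of $\mathbb R^{(n-d)\times(T-d)}$. Let $G$ be standard Gaussian in $\mathcal R$ given $\mathcal F$. Equivalently, $G=(I-UU^\top)E'(I-\hat V\hat V^\top)$ for a copy $E'$ of $E$ independent of $\mathcal F$.

**Lemma 5.1.** Given $\mathcal F$, the residual $R$ has density on $\mathcal R$ proportional to $\psi(R)e^{-\|R-N\|_F^2/2}$, where
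$$\psi(R)=\mathbf 1\{\|R\|<\sigma_d\}\prod_{j\le d}\ \prod_{i\le\min(n,T)-d}\big(\sigma_j^2-\sigma_i(R)^2\big).$$
The function $\psi$ is log-concave, Lipschitz and compactly supported.

*Proof.* In SVD coordinates, Lebesgue measure is proportional to $\prod_i\sigma_i^{|n-T|}\prod_{j<i}(\sigma_j^2-\sigma_i^2)\,d\sigma$ times Haar measure on the singular vectors. Fix the first $d$ singular triplets. The factors involving only later indices form the same Jacobian for $\mathcal R$, and the mixed factors form $\psi$. Moreover, $\|X-M\|_F^2-\|R-N\|_F^2$ depends only on $\hat M$. This gives the density.

The matrix $\begin{pmatrix}\sigma_jI&R\\R^\top&\sigma_jI\end{pmatrix}$ is affine in $R$, and is positive definite exactly when $\|R\|<\sigma_j$. Its determinant is a constant times the $j$-th product in $\psi$. Concavity of $\log\det$ gives log-concavity. Finally, $\psi$ is a polynomial on a bounded convex set and vanishes on its boundary. ∎

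**Theorem 5.2 (At most $d+r$ outliers).** For every $M$, every spectral rule and every $\delta>0$, with probability at least $1-e^{-\delta^2/2}$ given $\mathcal F$,
$$\sigma_{d+j}(A)\le\sqrt{n_A}+\sqrt T+\sigma_j(N)+\delta\qquad\text{for all }j\ge1 .$$
The bound holds without $\delta$ in conditional expectation. In particular, $\mathbb E[\sigma_{d+r+1}(A)\mid\mathcal F]\le\sqrt{n_A}+\sqrt T$.

*Proof.* Condition on $\mathcal F$. Let $\bar R(N)$ be the mean of the density in Lemma 5.1, viewed as a function of $N\in\mathcal R$. Its Jacobian is the covariance of $R$, which is at most $I$ by Theorem A.1. Hence $\bar R$ is 1-Lipschitz in Frobenius norm. It also commutes with left and right orthogonal transformations.

Choose bases in which $N$ is diagonal. Changing the signs of row $i$ and column $i$ together (or of whichever exists) fixes $N$, so $\bar R$ is diagonal. Changing the sign of row $j$ alone moves $N$ by $2|N_{jj}|$ and $\bar R$ by $2|\bar R_{jj}|$. Therefore $|\bar R_{jj}|\le|N_{jj}|$, and $\sigma_j(\bar R)\le\sigma_j(N)$ for all $j$.

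Since $\hat M_S$ has rank at most $d$, Weyl's inequality gives
$$\sigma_{d+j}(A)\le\sigma_j(N)+\|(R-\bar R)_S\|.$$
By Theorem A.1, Jensen's inequality and Gordon's inequality,
$$\mathbb E\|(R-\bar R)_S\|\le\mathbb E\|G_S\|\le\mathbb E\|E_S'\|\le\sqrt{n_A}+\sqrt T .$$
The concentration part of Theorem A.1 gives the tail bound. The last claim uses $\operatorname{rank}N\le r$. ∎

### 5.2 Resampling the Residual without a Spectral Gap

The next lemma bounds the cost of replacing $R$ by $N+G$ in terms of
$$\rho=\sum_{j\le d}\frac{2\sigma_{d+1}}{\sigma_j^2-\sigma_{d+1}^2}.$$

**Lemma 5.3.** There is a coupling with $\mathbb E[\|R-N-G\|\mid\mathcal F]\le\mathbb E[\rho\mid\mathcal F]$.

*Proof.* Condition on $\mathcal F$. We have $\nabla\log\psi(R)=-\sum_{j\le d}2R(\sigma_j^2I-R^\top R)^{-1}$, whose spectral norm is $\rho$. Let $f$ be smooth and 1-Lipschitz in spectral norm. Define the Ornstein–Uhlenbeck semigroup
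$$P_sf(Y)=\mathbb Ef\big(N+e^{-s}(Y-N)+\sqrt{1-e^{-2s}}\,G\big).$$
Then $P_sf$ is $e^{-s}$-Lipschitz in spectral norm. Integration by parts is valid because $\psi$ is Lipschitz with compact support, and it gives
$$\Big|\frac d{ds}\mathbb EP_sf(R)\Big|=\big|\mathbb E\langle\nabla P_sf(R),\nabla\log\psi(R)\rangle\big|\le e^{-s}\,\mathbb E\rho .$$
Integrating over $s>0$ yields $|\mathbb Ef(R)-\mathbb Ef(N+G)|\le\mathbb E\rho$. Kantorovich duality supplies the coupling. ∎

This cost is negligible even when $\sigma_d$ and $\sigma_{d+1}$ both lie at the noise edge.

**Lemma 5.4.** Under Assumption P, this coupling satisfies $\|R-N-G\|=o_P(\sqrt n)$.

The proof is in Appendix B.1.

### 5.3 Outliers of the Selected Cluster

Fix a profile $(\alpha,\Gamma)$, and let $\kappa=\gamma/\alpha$ be the aspect ratio of the cluster. With $J=\mathrm{diag}(I_d,0_r)$, define for $t>0$
$$H(t)=tI+J-D^{1/2}\Psi(t)D^{1/2},\qquad\Psi(t)=\Gamma\big(I+\tfrac\gamma tJ\Gamma\big)^{-1},$$
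$$K(t)=\mathrm{diag}\Big(\big(\tfrac{\lambda_j}{1+t}-\tfrac\gamma t\big)_{j\le d},\ \big(\tfrac{\ell_j'}t\big)_{j\le r}\Big),\qquad Q(t)=I-\gamma\big(1+\tfrac1t\big)^2JD^{-1}.$$
All four matrices are symmetric. A *root* is a value $t$ with $\det H(t)=0$, counted with multiplicity $\dim\ker H(t)$.

**Lemma 5.5.**

(a) The matrices $H(t)$ and $I-\Gamma^{1/2}K(t)\Gamma^{1/2}$ have the same inertia.

(b) Let $t>\sqrt\gamma$ be a root, and let the columns of $W$ be a basis of $\ker H(t)$. Then $Q(t)\succ0$, and $H^{-1}$ has a simple pole at $t$ with residue $W(W^\top Q(t)W)^{-1}W^\top$.

(c) For $t>\sqrt\gamma$, the number of roots in $(t,\infty)$ equals the number of negative eigenvalues of $H(t)$.

*Proof.* Consider
$$L(t)=\begin{pmatrix}(1+t)\big(I+\frac\gamma t\Gamma^{1/2}J\Gamma^{1/2}\big)&-\Gamma^{1/2}D^{1/2}\\-D^{1/2}\Gamma^{1/2}&\frac{tI+J}{1+t}\end{pmatrix}.\tag{2}$$
Its diagonal blocks are positive definite. Its two Schur complements are $H(t)/(1+t)$ and $(1+t)(I-\Gamma^{1/2}K(t)\Gamma^{1/2})$. This proves (a).

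Next, $\Psi'=\gamma t^{-2}\Psi J\Psi$, and $H(t)W=0$ means that $\Psi D^{1/2}W=D^{-1/2}(tI+J)W$. Hence $W^\top H'(t)W=W^\top Q(t)W$. For $t>\sqrt\gamma$ we have $\gamma(1+1/t)^2<(1+\sqrt\gamma)^2\le\lambda_j$, so $Q(t)\succ0$. Expanding $H$ to first order at the root gives (b).

The same expansion shows that every eigenvalue of $H$ that reaches zero crosses it upward. Since $H(t)\succ0$ for large $t$, (c) follows. ∎

**Theorem 5.6 (Spectrum of a cluster).** Let Assumption P hold, and let a spectral rule have profile $(\alpha,\Gamma)$. Let $t_1\ge\dots\ge t_\nu$ be the roots in $(\sqrt\kappa,\infty)$, that is, the solutions there of
$$\det\big(I-\Gamma K(t)\big)=0 .$$
Write $b_i=\tilde F^\top a_i\in\mathbb R^p$.

1. The number $\nu$ equals the number of eigenvalues of $\Gamma K(\sqrt\kappa)$ that exceed 1.
2. For $i\le\nu$, we have $\sigma_i(A)^2/n_A\to\omega_\kappa(t_i)$. For each root $t>\sqrt\kappa$, with $W$ a basis of $\ker H(t)$,
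$$\sum_{i:\,t_i=t}b_ib_i^\top\to\frac{t^2-\kappa}{t(t+\kappa)}\;W\big(W^\top Q(t)W\big)^{-1}W^\top.\tag{3}$$
3. For each fixed $i>\nu$, we have $\sigma_i(A)^2/n_A\to(1+\sqrt\kappa)^2$ and $b_i\to0$.

The proof is in Appendix B.2. The overlaps with the true factors follow from the definition of $\tilde F$:
$$\langle a_i,v_j\rangle=\tilde c_j\,b_{i,j}+\sqrt{1-\tilde c_j^2}\;b_{i,d+j}+o_P(1).\tag{4}$$

The matrix $\Gamma$ involves the unknown loadings. Even so, the data reveal how much *new* signal a factor of the cluster carries, through a formula that is the same for every rule.

**Corollary 5.7.** Let $\Pi$ project onto the column space of $(I-\hat V\hat V^\top)V$, the part of the signal that the first SVD missed. For $i\le\nu$,
$$\|\Pi a_i\|^2=\frac{t_i^2-\kappa}{t_i(t_i+\kappa)}-\sum_{j\le d}\Big(1-\frac{\gamma(1+1/t_i)^2}{\lambda_j}\Big)\langle a_i,\hat v_j\rangle^2+o_P(1).$$
Here $\lambda_j$ is consistently estimated by $\sigma_j^2/n$, and $t_i$ by the larger solution of $\omega_\kappa(t)=\sigma_i(A)^2/n_A$.

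*Proof.* Multiply (3) on both sides by $Q(t)^{1/2}$. The limit becomes $\frac{t^2-\kappa}{t(t+\kappa)}$ times an orthogonal projection whose rank is the number of summands. The Gram matrix of the vectors $Q(t)^{1/2}b_i$ therefore tends to that multiple of the identity. Its diagonal entries give the claim, since $\|\Pi a_i\|^2=\sum_{j\le r}b_{i,d+j}^2$. ∎

### 5.4 Exact Error of ClusterSC

Let the placebo target be $x_0=m_0+\epsilon_0$, where $m_0=V\theta$ for a fixed $\theta\in\mathbb R^r$ and $\epsilon_0\sim\mathcal N(0,I_T)$ is independent of the donors.

**Theorem 5.8.** Let Assumption P hold. Suppose that $T_0/T\to\tau\in(0,1)$ and that the factors are evenly spread over time, meaning $(V^-)^\top V^-\to\tau I$. Let $S$ depend on $X$ only through the scores, and fix $q$. Then
$$\|\hat m_0^+-m_0^+\|^2=(1-\tau)\Big(\|\theta\|^2-\sum_{i\le q}\langle a_i,V\theta\rangle^2+\frac{\|\zeta\|^2}\tau\Big)+o_P(1),\tag{5}$$
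$$\tilde u=\tau\,\hat V^\top V\theta+\sqrt\tau\,\eta+o_P(1).$$
Given the donors, $\zeta\sim\mathcal N(0,I_q)$ and $\eta\sim\mathcal N(0,I_d)$ are jointly Gaussian with $\mathbb E[\eta_j\zeta_i]=b_{i,j}$.

*Proof.* Let $O$ be an independent Haar orthogonal map of $\mathbb R^T$ fixing the columns of $V$. Replacing $X$ by $XO^\top$ preserves its law, its scores and $S$. It replaces $(\hat V,V_A)$ by $(O\hat V,OV_A)$. For unit vectors $a,a'$ independent of $O$, concentration on the sphere and the assumption on $V^-$ give
$$\langle(Oa)^-,(Oa')^-\rangle=\tau\langle a,a'\rangle+o_P(1).$$
Thus all inner products among the columns of $V$, $\hat V$ and $V_A$ split between the two periods in proportions $\tau$ and $1-\tau$.

Up to $o_P(1)$, set $\zeta=\tau^{-1/2}(V_A^-)^\top\epsilon_0^-$ and $\eta=\tau^{-1/2}(\hat V^-)^\top\epsilon_0^-$. These have the stated covariances, and the formula for $\tilde u$ follows. The regression coefficient is
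$$(V_A^-)^\dagger x_0^-=V_A^\top V\theta+\tau^{-1/2}\zeta+o_P(1).$$
The error over all $T$ periods is therefore $\tau^{-1/2}V_A\zeta-(I-V_AV_A^\top)V\theta+o_P(1)$. Its two terms are orthogonal, and a fraction $1-\tau$ of its squared norm lies after $T_0$. ∎

Equations (3)–(5) determine the joint limit of each cluster's error and of the event that the target is assigned to it, unless $q$ splits a multiple root. Summing over the clusters gives the limit law of the error of ClusterSC. Taking $S=[n]$ in (5) gives the error of ordinary robust SC.

## 6 Evaluations for $k$-Means

In the examples, $k$-means refers to a global minimizer of the $k$-means cost. The following lemma computes the profiles.

**Lemma 6.1.** Under Assumption P, suppose the empirical law of the rows of $\sqrt n\,\Xi$ converges in Wasserstein distance $W_2$ to the law of $\xi\in\mathbb R^r$. Then that of $\sqrt nF$ converges in $W_2$ to the law of $f=(y,w)$, where
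$$y_j=c_j\xi^{(j)}+\sqrt{1-c_j^2}\,Z_j\quad(j\le d),\qquad w_j=\sqrt{1-c_j^2}\,\xi^{(j)}-c_jZ_j\quad(j\le r).$$
Here $Z\sim\mathcal N(0,I_d)$ is independent of $\xi$, and $y_j=Z_j$ for $j>r$.

Selecting the rows of $\sqrt nU$ in a region $\mathcal C$ with Lebesgue-null boundary gives
$$\alpha=\mathbb P(y\in\mathcal C),\qquad\Gamma=\mathbb E[ff^\top\mid y\in\mathcal C].$$
The same holds for a $k$-means cluster whose centers converge to distinct points, with $\mathcal C$ its limiting cell in the coordinates $y$.

*Proof.* The law of $X$ is invariant under left rotations fixing $\Xi$. Hence
$$U=\Xi\Xi^\top U+O\,(I-U^\top\Xi\Xi^\top U)^{1/2}$$
for a uniform $d$-frame $O$ orthogonal to $\Xi$. The matrix $\sqrt n\,O$ can be coupled within $O_P(1)$ of an i.i.d. Gaussian matrix in Frobenius norm. Theorem A.2 and the law of large numbers give the first claim. The others follow because $y$ has a density. ∎

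### 6.1 Phantom Factors

**Corollary 6.2.** Let $M=0$. The number of outliers of $A$ is the number of eigenvalues of $\Gamma$ above
$$g_*=\frac{1+\sqrt{\gamma/\alpha}}{1+(2-\sqrt\alpha)\sqrt\gamma}.$$
For $d=1$ and every $\gamma>0$, 2-means creates no outlier, while 3-means creates one in each outer cluster.

*Proof.* Here $\lambda_j=(1+\sqrt\gamma)^2$, so $K(\sqrt\kappa)=I/g_*$. Also, $1<g_*<1/(2\sqrt\alpha-\alpha)$. By Theorem A.4, the cells for $k=2$ are the half-lines split at zero, so $\Gamma=1$.

For $k=3$, the top cell is $(h,\infty)$ with $h\approx0.612$, mass $\alpha\approx0.270$ and centroid $2h$. Thus $\Gamma=1+h\,\mathbb E[Z\mid Z>h]=1+2h^2>1.74$, whereas $g_*<1.31$. The bottom cell is symmetric. ∎

Selection along a fixed direction has the classical threshold $1+\sqrt{\gamma/\alpha}$. The denominator of $g_*$ is the exact effect of using the data twice.

### 6.2 Erased Factors

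**Corollary 6.3.** Let $d=r=q=1$ and $k=2$. Let every donor and the target have the same signal $\sqrt\ell\,v$, with $0<\ell<8/\pi$. For all sufficiently small $\gamma$, the cluster with the lower scores has no outlier, and $\langle a_i,v\rangle\to0$ for every fixed $i$. In the setting of Theorem 5.8, the target is assigned to this cluster with limiting probability above $1/2$.

*Proof.* Here $\xi=1$ and $y\sim\mathcal N(c,1-c^2)$. The lower cell is $\{Z<0\}$, so $\alpha=1/2$. The diagonal entries of $\Gamma$ are $1-e$ and $1+e$, where $e=\sqrt{8/\pi}\;c\sqrt{1-c^2}$. Since $K(\sqrt\kappa)\succ0$, the eigenvalues of $\Gamma K(\sqrt\kappa)$ are nonnegative. Their sum is
$$(1-e)\Big(\frac\lambda{1+\sqrt{2\gamma}}-\sqrt{\gamma/2}\Big)+(1+e)\frac{\sqrt{\gamma/2}}\ell\ \xrightarrow{\ \gamma\to0\ }\ 1+\ell-\sqrt{8\ell/\pi}<1 .$$
Theorem 5.6 gives the first claim. The boundary between the two score clusters tends to $\sqrt\lambda\,c$. The limit law of $\tilde u$ is Gaussian with mean $\tau\tilde c\sqrt\ell<\sqrt\lambda\,c$, which gives the second. ∎

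For example, take $\ell=1$ and $\gamma=0.01$, an aspect ratio used in the simulations of Rho et al. The sum above is about $0.47$. The limit of $\langle a_1,v\rangle^2$ is about $0.98$ for the full pool, about $0.96$ for a random half, and $0$ for the lower cluster. By (5), using this cluster multiplies the bias term of SC by about 50.

### 6.3 Rank Doubling

**Corollary 6.4.** Let $d=r=1$ and $k\ge3$. Let $\alpha$ be the mass of the top cell $(h,\infty)$ of the optimal $k$-point quantizer of $\mathcal N(0,1)$. For all sufficiently small $\gamma$, there is a sequence of signals with only two distinct rows such that $X$ has no outlier, while the top $k$-means cluster has two. Moreover,
$$\langle\hat v_1,v\rangle\to0,\qquad\langle a_1,v\rangle\to0,\qquad\langle a_2,v\rangle^2\to\frac{1-\alpha}{1+\sqrt\gamma},\qquad\frac{\sigma_2(A)^2}n\to(\alpha+\sqrt\gamma)(1+\sqrt\gamma).$$

*Proof.* For small $\varepsilon>0$, let $\xi=\varepsilon^{-2}$ on a fraction $\varepsilon^4$ of the donors and $\xi=0$ on the rest. Choose $\ell$ so that $c=\varepsilon$. As $\varepsilon\to0$, we have $\ell\to\sqrt\gamma$, and both $y-Z$ and $w-\xi$ tend to zero in $L^2$. On the rare group, $y=\varepsilon^{-1}+O_P(1)$.

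Let $\varepsilon=\varepsilon_n\to0$ so slowly that the $W_2$ error in Lemma 6.1 is $o_P(\varepsilon_n)$. Assumption P then holds with $\ell=\sqrt\gamma$. By Theorem A.4, the top cell converges to $(h,\infty)$, so it contains all but a vanishing fraction of the rare group. Since $\mathbb E|\xi Z|\to0$, its profile has
$$\Gamma=\mathrm{diag}(g,1/\alpha),\qquad g=\mathbb E[Z^2\mid Z>h]>1 .$$

Now $H$ is diagonal. Its first entry vanishes where $g\big(\lambda/(1+t)-\gamma/t\big)=1$, which has a solution tending to $g-1$ as $\gamma\to0$. Its second entry vanishes at $t=\sqrt\gamma/\alpha>\sqrt\kappa$. For small $\gamma$, these are $t_1$ and $t_2$. Apply Theorem 5.6 and (4), with $\tilde c=0$. ∎

Here clustering uncovers a factor that is invisible in the full pool. HSVT at the *true* rank discards it and keeps the phantom.

**Sharpness of Theorem 5.2.** For general $d\ge r$, take $r$ disjoint groups of mass $\varepsilon^4$ with $\xi=\varepsilon^{-2}e_j$, and choose distinct $c_j\in[\varepsilon,2\varepsilon]$. Select the region $\{\|y\|>1\}$. As $\varepsilon\to0$, the same calculation gives $\Gamma\to\mathrm{diag}(gI_d,I_r/\alpha)$ with $g=\mathbb E[Z_1^2\mid\|Z\|>1]>1$. The eigenvalues of $\Gamma K(\sqrt\kappa)$ tend to $g/g_*$ and $\alpha^{-1/2}$. Both exceed 1 for small $\gamma$, so $d+r$ outliers occur.

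**The gap inequality of Rho et al.** Their Theorem 5.16 states that
$$\mathbb E[\sigma_{r+1}(X)-\sigma_{r+1}(A)]\ge\sqrt n-\sqrt{n_A}-2\sqrt T .$$
Its proof applies Gordon's inequality to the selected noise as if the selection were independent of it. In Corollary 6.4 the normalized singular values are uniformly integrable, so the inequality would force
$$1+\alpha\le6\sqrt\alpha+8\sqrt\gamma .$$
For $k=10$ we have $\alpha<0.025$, and this fails for small $\gamma$. The inequality therefore needs a further hypothesis when $A$ is the data-dependent cluster. Our example lies outside the small-noise conditions of their clustering theorem. Theorem 5.2 is a replacement for the Gordon step that needs no such conditions.

## 7 Discussion and Future Work

Selection on principal components affects the leading singular values and vectors only through the profile $(\alpha,\Gamma)$. It can amplify or suppress the $d$ directions used for clustering, and also the $r$ signal directions that the first SVD missed. An elbow in the singular values of a cluster is therefore not by itself evidence of a factor. Corollary 5.7 measures from the data how much missed signal such a component has recovered.

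Our proofs rely on Gaussian noise, and we do not know whether the limits are universal. The finite-sample bound covers all dimensions and signal strengths, but the exact limits require Assumption P. A natural next problem is to use (3)–(5) to find the spectral rule with the smallest error for a given target.

## A Results from Prior Work

**Theorem A.1 (Hargé, 2004; Bakry and Émery, 1985).** Let $Y$ have density proportional to $\psi(y)e^{-\|y-y_0\|^2/2}$ on a Euclidean space, with $\psi$ log-concave. Let $G$ be standard Gaussian. For convex $f$, we have $\mathbb Ef(Y-\mathbb EY)\le\mathbb Ef(G)$. For 1-Lipschitz $f$, we have $\mathbb P(f(Y)>\mathbb Ef(Y)+\delta)\le e^{-\delta^2/2}$.

**Theorem A.2 (Spiked limits; Paul, 2007; Benaych-Georges and Nadakuditi, 2012).** Under Assumption P, for $j\le d$ and $i\le r$,
$$\sigma_j^2/n\to\lambda_j,\qquad\langle u_j,\xi_i\rangle\to c_j\mathbf 1\{i=j\},\qquad\langle\hat v_j,v_i\rangle\to\tilde c_j\mathbf 1\{i=j\}.$$

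The vanishing of overlaps at the edge is often stated only for $r=1$. For general $r$, it follows from Steps 2–4 of Appendix B.2 applied to $X$ and $X^\top$ with $d=0$ and no selection. That case needs no resampling, and for $X$ it has $H(t)=tI-\mathrm{diag}(\ell_j)$.

**Theorem A.3 (Marchenko–Pastur law and edge).** Let $Y\in\mathbb R^{m\times T}$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $T/m\to\beta\in(0,\infty)$. Then $\sigma_i(Y)\to1+\sqrt\beta$ for each fixed $i$. With $z=\omega_\beta(t)$, locally uniformly for $t$ in a complex neighborhood of $(\sqrt\beta,\infty)$,
$$\frac1m\operatorname{tr}(z-YY^\top)^{-1}\to\frac1{1+t},\qquad\frac zm\operatorname{tr}(z-Y^\top Y)^{-1}\to\frac{\beta(1+t)}t,\qquad\frac1m\sum_i\frac{\sigma_i(Y)^2}{z-\sigma_i(Y)^2}\to\frac\beta t .$$

**Theorem A.4 (Kieffer, 1983; Pollard, 1982; Max, 1960).** A Gaussian law on $\mathbb R$ has a unique optimal set of $k$ centers. If a sequence of laws converges to it in $W_2$, their optimal centers converge to this set. For $\mathcal N(0,1)$, the top cell begins at $h\approx0.612$ when $k=3$, and at $h\approx1.968$ when $k=10$.

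## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.4

We compute the expected total repulsion between retained and discarded singular values. We then show that the terms other than $\sigma_{d+1}$ already account for all of it to leading order.

Integration by parts in Lemma 5.1 gives
$$\mathbb E\langle R,R-N\rangle=(n-d)(T-d)+\mathbb E\langle R,\nabla\log\psi(R)\rangle .$$
Since $R-N$ is the projection of $E$ onto $\mathcal R$, the left side equals $\mathbb E\langle R,E\rangle=nT-\mathbb E\langle\hat M,E\rangle$. Therefore
$$\mathbb E\sum_{j\le d<i}\frac{2\sigma_i^2}{\sigma_j^2-\sigma_i^2}=\mathbb E\langle\hat M,E\rangle-d(n+T-d).\tag{6}$$

We have $\langle\hat M,E\rangle=\sum_{j\le d}\sigma_j(\sigma_j-u_j^\top M\hat v_j)$ and $\sqrt{\lambda_j\ell_j}\,c_j\tilde c_j=\bar\ell_j-\gamma/\bar\ell_j$. By Theorem A.2,
$$\frac1n\langle\hat M,E\rangle\to\sum_{j\le d}\big(1+\gamma+2\gamma/\bar\ell_j\big).$$
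The bound $|\langle\hat M,E\rangle|\le d\|X\|\|E\|$ gives uniform integrability. Hence (6), divided by $n$, tends to $\sum_{j\le d}2\gamma/\bar\ell_j$.

Fix $j\le d$ and $t>\bar\ell_j$. With probability tending to one, $\sigma_j^2\le n\,\omega_\gamma(t)$. The singular values of $X$ and $E$ interlace up to a shift of $r\le d$ indices. Theorem A.3 and Fatou's lemma therefore give
$$\liminf\frac1n\,\mathbb E\sum_{i>d+1}\frac{2\sigma_i^2}{\sigma_j^2-\sigma_i^2}\ge\frac{2\gamma}t .$$
Letting $t\downarrow\bar\ell_j$, we see that the terms with $i>d+1$ exhaust the limit of (6). The remaining terms are nonnegative and sum to $\sigma_{d+1}\rho$. Thus $\mathbb E[\sigma_{d+1}\rho]=o(n)$.

The event $\mathcal E=\{\sigma_d\ge\sqrt n\}$ belongs to $\mathcal F$ and has probability tending to one. On $\mathcal E$, if $\sigma_{d+1}\le\sqrt n/2$ then $\rho\le2d/\sqrt n$, and otherwise $\rho\le2\sigma_{d+1}\rho/\sqrt n$. So $\mathbb E[\rho\mathbf 1_{\mathcal E}]=o(\sqrt n)$. Lemma 5.3 and Markov's inequality finish the proof. ∎

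### B.2 Proof of Theorem 5.6

Part 1 is Lemma 5.5(a) and (c) at $t=\sqrt\kappa$, which exceeds $\sqrt\gamma$.

**Step 1: A Gaussian block model.** By (1) and Lemma 5.4,
$$A=\sqrt n\,F_SD^{1/2}\tilde F^\top+G_S+o_P(\sqrt n)$$
in spectral norm. Given $\mathcal F$, the Gaussian matrix $G_S$ can be represented as
$$G_S=\sqrt{n_A}\,(I-F_SJF_S^\top)^{1/2}\,Y\,(I-\tilde FJ\tilde F^\top),$$
where $Y$ has i.i.d. $\mathcal N(0,1/n_A)$ entries.

Write $F_S=\Phi(F_S^\top F_S)^{1/2}$, where $\Phi$ has orthonormal columns, and recall that $F_S^\top F_S\to\alpha\Gamma$. Choose $\mathcal F$-measurable orthonormal bases that begin with $\Phi$ and $\tilde F$. In these bases, $\|A/\sqrt{n_A}-B\|\to0$, where
$$B=\begin{pmatrix}\Gamma^{1/2}D^{1/2}&C^{1/2}Y_{12}\\Y_{21}(I-J)&Y_{22}\end{pmatrix},\qquad C=I-\alpha\Gamma^{1/2}J\Gamma^{1/2}.$$
We dropped the $p\times p$ noise block, which is $o_P(1)$. Note that $C\succeq0$ because $\alpha\Gamma\preceq I$. The three remaining blocks of $Y$ are independent.

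**Step 2: Eliminating the bulk.** Let $z=\omega_\kappa(t)$ with $t>\sqrt\kappa$, and consider
$$\mathcal L=\begin{pmatrix}zI&-B\\-B^\top&I\end{pmatrix}.$$
By Theorem A.3, its principal submatrix $\begin{pmatrix}zI&-Y_{22}\\-Y_{22}^\top&I\end{pmatrix}$ is positive definite with bounded inverse, with probability tending to one. The diagonal blocks of that inverse are $(z-Y_{22}Y_{22}^\top)^{-1}$ and $z(z-Y_{22}^\top Y_{22})^{-1}$.

Take the Schur complement of this submatrix. Quadratic forms in $Y_{12}$ or in $Y_{21}$ concentrate at the corresponding normalized traces. Mixed forms tend to zero by independence. By Theorem A.3, the Schur complement tends to
$$\begin{pmatrix}zI-\frac{\kappa(1+t)}tC&-\Gamma^{1/2}D^{1/2}\\-D^{1/2}\Gamma^{1/2}&I-\frac{I-J}{1+t}\end{pmatrix},$$
which is the matrix $L(t)$ of (2).

The lower right block of $\mathcal L^{-1}$ is $z(z-B^\top B)^{-1}$, and that of $L(t)^{-1}$ is $(1+t)H(t)^{-1}$. Hence, away from the roots,
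$$\tilde F^\top(z-B^\top B)^{-1}\tilde F\to\frac t{t+\kappa}H(t)^{-1}.\tag{7}$$
The convergence is locally uniform in a complex neighborhood of $(\sqrt\kappa,\infty)$ with the roots removed.

**Step 3: Singular values.** The number of eigenvalues of $B^\top B$ above $z$ is the number of negative eigenvalues of $\mathcal L$. Eliminating a positive definite block preserves this number. So if $t$ is not a root, then with probability tending to one it equals the number of negative eigenvalues of $H(t)$. By Lemma 5.5(c), this is the number of roots above $t$.

Since $\omega_\kappa$ increases on $(\sqrt\kappa,\infty)$, we obtain the limits of the first $\nu$ singular values and the upper bound for the later ones. The lower bound for the later ones follows from $\sigma_i(B)\ge\sigma_i(Y_{22})$. Weyl's inequality transfers these limits to $A/\sqrt{n_A}$. The resolvent identity then transfers (7) as well.

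**Step 4: Singular vectors.** Integrate (7) in $z$ around a small circle centered at $\omega_\kappa(t)$, where $t>\sqrt\kappa$ is a root. The left side gives $\sum_{i:t_i=t}b_ib_i^\top$. Lemma 5.5(b) and $\omega_\kappa'(t)=1-\kappa/t^2$ give the right side of (3).

Finally, fix $i>\nu$ and take $t$ slightly above $\sqrt\kappa$. In the spectral expansion of the left side of (7), the $\nu$ outliers contribute terms that stay bounded as $t\downarrow\sqrt\kappa$. All other terms are positive semidefinite with probability tending to one. Lemma 5.5(b) gives $\|H(t)^{-1}\|=O(1/(t-\sqrt\kappa))$, even if $\sqrt\kappa$ is itself a root. Since $\omega_\kappa(t)-(1+\sqrt\kappa)^2=(t-\sqrt\kappa)^2/t$, we conclude that
$$\|b_i\|^2\le O(t-\sqrt\kappa)+o_P(1).$$
Letting $t\downarrow\sqrt\kappa$ gives $b_i\to0$. ∎
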